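# Adaptive regression of exchangeable relational arrays of any order

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational arrays record measurements on pairs, or larger groups, of actors. Regressions of such arrays usually assume exchangeable errors, and are fitted by least squares or through a latent variable model. We determine how accurately the slopes can be estimated, and when this accuracy is available without a model. We consider completely observed arrays of any fixed order $k$, with fixed covariates that satisfy moment and rank conditions, and errors from a fixed, dissociated, infinitely exchangeable law. Each such law has $k$ Fisher information matrices, one for each order of interaction. When these are finite, the regression with known error law is locally asymptotically normal, and slopes of order $\ell$ have optimal rate $n^{\ell/2}$ in the number $n$ of actors. We construct one estimator, which does not use the error law, that attains this bound for all slopes at once. It needs no error moments, and no rank, dimension or smoothness condition on the latent structure. When some information is infinite, it does at least as well as the limit of the bounds under vanishing Gaussian perturbation, and matching the known-law rate can be impossible. Among laws with finite, nonsingular variance components, generalized least squares is efficient for all designs only if the whole error array is Gaussian. We also give a permutation test for the slopes of highest order that is valid in finite samples.

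## 1 Introduction

A relational array holds a measurement for each ordered pair, or more generally each ordered $k$-tuple, of $n$ actors. Trade between countries is an array of order two, and the output of three-person teams is an array of order three. We study the linear model

$$
y_J=\alpha+X_J\beta+\xi_J, \tag{1}
$$

where $J=(j_1,\dots,j_k)$ ranges over tuples of distinct actors and $y_J\in\mathbb R^R$ collects $R$ types of relation or time periods. The errors are jointly exchangeable, meaning that relabelling the actors does not change their joint law. The goal is inference on $\beta$.

One approach specifies the error law through latent variables (Hoff, 2005; Westveld and Hoff, 2011). Its justification depends on the specification. A second approach uses least squares and corrects the standard errors (Fafchamps and Gubert, 2007; Aronow et al., 2015; Menzel, 2021). Marrs, Fosdick and McCormick (2023) connected the two. They showed that, for $k=2$, exchangeability alone reduces the error covariance matrix to a few parameters, and they recommended feasible generalized least squares based on these parameters. This leaves open how much is lost by not modelling the errors, since generalized least squares is optimal only among linear unbiased estimators.

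For independent errors, the case $k=1$, nothing need be lost: slopes can be estimated as well as if the error density were known (Stein, 1956; Hájek, 1962; Stone, 1975; Bickel, 1982). For $k\ge2$ there are two new obstacles. The likelihood is an integral over a growing number of latent variables. In addition, the errors may depend on those variables through any measurable function, so no rate of approximation is available.

Existing work that exploits latent structure restricts it. Bickel et al. (2013) prove local asymptotic normality for stochastic blockmodels. Bai (2009) and, for undirected pairs, Sbai Sassi (2024) estimate slopes under interactive effects of finite rank. Freeman and Kristensen (2026) and Chen and Freeman (2026) obtain normal limits at the full-sample rate in two-way panels, under smoothness or spectral conditions. These panel results allow the covariates to depend on the latent interactions, which we do not. They do not give a likelihood bound for general exchangeable errors.

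In this work we extend the classical result to exchangeable arrays of every order, under the conditions of Section 2. We attach to each error law a Fisher information for each order of interaction. When all are finite, they give the efficiency bound for a statistician who knows the law (Theorem 3), and an estimator that does not know it attains that bound (Theorem 4). Finiteness cannot be dropped from this statement (Proposition 7). We also characterize when generalized least squares is efficient (Theorem 5) and construct a permutation test (Theorem 6).

The argument starts from the covariance pattern of Marrs et al. (2023). That pattern holds for every exchangeable array, including the array of errors made in estimating a score. It implies that a merely consistent estimate of the score is as good as the true score, without sample splitting.

## 2 Inference in relational regression

### 2.1 Covariates of different orders

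Let $A=(a_1,\dots,a_\ell)$ be a tuple of distinct actors, with $1\le\ell\le k$. An effect of $A$ is a vector $t=(t_\nu)$ with one component $t_\nu\in\mathbb R^R$ for each injection $\nu:\{1,\dots,\ell\}\to\{1,\dots,k\}$. Its dimension is $d_\ell=Rk!/(k-\ell)!$. It generates the array

$$
(T_At)_J=\begin{cases}t_\nu,& j_{\nu(1)}=a_1,\dots,j_{\nu(\ell)}=a_\ell,\\ 0,& J\text{ does not contain all of }A.\end{cases}
$$

For $k=2$, an effect of actor $i$ consists of a sender effect and a receiver effect. An effect of $(i,j)$ shifts $y_{ij}$ and $y_{ji}$.

Reordering $A$ permutes the coordinates of $t$. We always permute coefficients accordingly, so that an expression such as $T_AZ_A$ depends only on the set $A$. The sum $\sum_{|A|=\ell}$ is over the $N_\ell=\binom n\ell$ sets, and $\operatorname{av}_A$ is the average over ordered $\ell$-tuples. An array $(Z_A)$ is *centred* if its sum over any one index, with the others fixed, is zero.

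Every array is a constant plus centred effects of orders $1,\dots,k$, as in the analysis of variance. We absorb constants into $\alpha$ and group the covariates by their highest order, writing $X\beta=\sum_\ell X_\ell\beta_\ell$ with $\beta_\ell\in\mathbb R^{p_\ell}$. Some groups may be empty.

**Condition 1.**

(A1) The errors are the restriction to $n$ actors of an infinite jointly exchangeable array whose law $P$ does not depend on $n$. The array is dissociated: subarrays on disjoint sets of actors are independent.

(B1) The covariates are nonrandom and may depend on $n$. They satisfy $X_\ell=\sum_{m=1}^{\ell}\sum_{|A|=m}T_AZ_{\ell,A}$, where the component of each order $m$ is centred and has $\operatorname{av}_A|Z_{\ell,A}|^4=O(1)$.

(B2) Write $Z_A=Z_{\ell,A}$ when $|A|=\ell$. For every $d_\ell\times d_\ell$ matrix $W$,

$$
H_{\ell n}(W)=\operatorname{av}_A Z_A^TWZ_A\to H_\ell(W),
$$

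and $H_\ell(I)$ is positive definite.

In a gravity model of trade, log national product has order one and log distance has order two. The matrix $Z_{ij}$ is what remains of the order-two covariates after fitting sender and receiver effects. Random covariates independent of the errors are covered by conditioning, provided (B1) and (B2) hold almost surely.

### 2.2 Variance components

Under (A1), the errors have the Aldous–Hoover representation (Aldous, 1981; Hoover, 1979; Kallenberg, 2005, Chapter 7). There are independent uniform variables $U_B$, indexed by nonempty sets of at most $k$ actors, such that $\xi_J$ is a fixed measurable function of $(U_B:B\subseteq J)$, with arguments arranged by position in $J$. Put

$$
\mathcal U_A=\sigma(U_B:B\subseteq A),\qquad \mathcal L_A=\sigma(U_B:B\not\supseteq A).
$$

If the errors have finite variance, inclusion–exclusion gives

$$
\xi=E\xi+\sum_{\ell=1}^k\sum_{|A|=\ell}T_Au_A,\qquad (u_A)_\nu=\sum_{C\subseteq A}(-1)^{|A\setminus C|}E(\xi_{J_\nu}\mid\mathcal U_C), \tag{2}
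$$

where $J_\nu$ is any tuple containing $A$ in positions $\nu$. The $u_A$ of different sets are uncorrelated. Hence the variance components $\Gamma_\ell=\operatorname{var}(u_A)$ determine the error covariance matrix $\Omega$. For $k=2$ and $R=1$ they reparametrize the exchangeable covariance matrix of Marrs et al. (2023).

All limiting variances below have the form

$$
V_\ell(\Sigma)=H_\ell(\Sigma^{-1})^{-1}. \tag{3}
$$

This function is increasing in $\Sigma$, in the positive semidefinite order. For singular $\Sigma$ we define it as the limit of $V_\ell(\Sigma+\epsilon I)$ as $\epsilon\downarrow0$. We write $\mathsf N$ for the block diagonal matrix with blocks $N_\ell I_{p_\ell}$.

## 3 Information under exchangeability

### 3.1 Impact of exchangeability on centred sums

Let $(\zeta_A)$ be any square-integrable array on $\ell$-tuples whose law is invariant under permutations of the $n$ actors. If $(z_A)$ is nonrandom and centred, then

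$$
E(\operatorname{av}_A z_A\zeta_A)^2\le C_\ell\,N_\ell^{-1}\,(\operatorname{av}_A z_A^2)\,E\zeta_A^2. \tag{4}
$$

Thus centred sums are as small as if the terms were independent. For $\ell=2$ this follows from the covariance pattern in Proposition 1 of Marrs et al. (2023). For $\ell=1$ it is the device behind the adaptive rank tests of Hájek (1962). A proof is in Section S1.

### 3.2 Information matrices of exchangeable arrays

A *test function* is a finite linear combination of functions $\cos(\omega\cdot\xi)$ and $\sin(\omega\cdot\xi)$, where each $\omega$ is a rational array with finite support. Let $\mathcal T$ be the algebra of test functions. Write $\partial_A\varphi$ for the Jacobian of $t\mapsto\varphi(\xi+T_At)$ at zero.

Call $\psi\in\mathcal T^{d_\ell}$ *admissible* if $E(\partial_A\psi)=I$. The $L^2$ closure $\mathcal C_A$ of the admissible functions is a nonempty closed affine set. Let $\psi_A^*$ be its element of least norm, and define

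$$
\Sigma_\ell=E(\psi^*_A\psi_A^{*T}).
$$

This extends the variational definition of inverse Fisher information in Huber (1964). It applies to every law satisfying (A1), and involves no latent variables.

Call $\omega$ a *contrast of order $\ell$* if $\omega\cdot v=0$ whenever $v_J$ depends on $J$ only through a fixed set of fewer than $\ell$ positions. For example, $\xi_{12}-\xi_{14}-\xi_{32}+\xi_{34}$ is a contrast of order two. Let $\mathcal T_\ell\subset\mathcal T$ be the algebra built from these contrasts.

Finally, choose tuples $J_\nu$ as in (2), and put $\eta=(\xi_{J_\nu})_\nu$ and $\xi^-=\xi-T_A\eta$. Adding $T_At$ to $\xi$ adds $t$ to $\eta$ and leaves $\xi^-$ unchanged.

**Proposition 2.** *Assume (A1), and let $|A|=\ell$.*

*(a) The variable $\psi_A^*$ is $\mathcal U_A$-measurable and is a limit of admissible members of $\mathcal T_\ell^{d_\ell}$. For every $\varphi\in\mathcal T$,*

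$$
E(\varphi\,\psi_A^{*T}\mid\mathcal L_A)=E(\partial_A\varphi\mid\mathcal L_A)\,\Sigma_\ell. \tag{5}
$$

*In particular, $E(\psi^*_A\mid\mathcal L_A)=0$.*

*(b) The matrix $\Sigma_\ell$ is nonsingular if and only if the conditional law of $\eta$ given $\xi^-$ has finite expected Fisher information for location. In that case the information is $\Sigma_\ell^{-1}$ and the score is $S_A=\Sigma_\ell^{-1}\psi^*_A$. The same holds when $\mathcal L_A$ is added to the conditioning.*

*(c) For independent arrays satisfying (A1), $\Sigma_\ell(\xi+\xi')\ge\Sigma_\ell(\xi)+\Sigma_\ell(\xi')$. If $\xi$ has finite variance then $\Sigma_\ell\le\Gamma_\ell$, with equality for Gaussian arrays.*

Parts (a) and (b) explain why adaptation is possible. The information of order $\ell$ is the same whether all lower-order latent variables are revealed or all lower-order effects are treated as unknown constants. Part (c) extends the inequality of Stam (1959). It shows that $\Sigma_\ell$ is nonsingular whenever the errors contain an independent, nondegenerate Gaussian effect of order $\ell$, whatever else they contain.

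### 3.3 The efficiency bound

Write $V_\ell=V_\ell(\Sigma_\ell)$, and let $V=V(P)$ be block diagonal with these blocks. When $\Sigma_\ell$ is nonsingular, put $\Delta_\ell=N_\ell^{1/2}\operatorname{av}_AZ_A^TS_A$.

**Theorem 3.** *Assume Condition 1.*

*(a) Suppose that $\Sigma_1,\dots,\Sigma_k$ are nonsingular, and that $P$ and $\alpha$ are known. Under $\beta$, the log likelihood ratio of the observed array for $\beta+\mathsf N^{-1/2}h$ against $\beta$ is*

$$
h^T\Delta-\tfrac12h^TV^{-1}h+o_p(1),\qquad \Delta=(\Delta_1^T,\dots,\Delta_k^T)^T\to_d \mathrm N(0,V^{-1}).
$$

*Consequently, for every estimator $\check\beta$ and every bounded, continuous, symmetric, quasiconvex loss $w\ge0$,*

$$
\sup_{F\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in F}\ E_h\,w\{\mathsf N^{1/2}(\check\beta-\beta)-h\}\ \ge\ E\,w\{\mathrm N(0,V)\}. \tag{6}
$$

*(b) For arbitrary $P$ satisfying (A1), let $P_\delta$ be obtained by adding independent $\mathrm N(0,\delta I)$ effects of all orders. Then (a) applies to $P_\delta$ for every $\delta>0$. Moreover, $V(P_\delta)\ge V(P)$, and $V(P_\delta)\to V(P)$ as $\delta\to0$.*

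## 4 Adaptive estimator definition and evaluation

### 4.1 Adaptive estimator

We estimate the score by score matching on small subarrays, and then take one Newton step. For independent data, related constructions are due to Cox (1985), Newey (1988) and Hyvärinen (2005).

Fix $\epsilon_0\in(0,1]$. For $n\ge2k$, set $K=\min(n,2k+\lceil\log n\rceil)$ and $M=\lceil n^{\epsilon_0}\rceil$. For a $K$-tuple $B$ of distinct actors, let $v^B$ be the subarray of $v$ on $B$, with its actors relabelled $1,\dots,K$. For each order $\ell$, write $\partial=\partial_{(1,\dots,\ell)}$ and prepare the following.

- For every ordered $\ell$-tuple $A$, draw $M$ independent uniform $K$-tuples beginning with $A$. Let $\langle\cdot\rangle$ be the average over all draws for all $A$.
- Let $\kappa$ be a fixed vector of $d_\ell$ contrasts of order $\ell$ on actors $1,\dots,2k$, with $\partial\kappa=I$. Section S2 gives one.
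- List the sines and cosines of all rational contrasts of order $\ell$ as $f_1,f_2,\dots$, so that $f_j$ involves only actors $1,\dots,j$ and has $\|\omega\|_1\le j$. The constant function may be repeated to arrange this. Put $f=(f_1,\dots,f_K)^T$.

*Step 1.* With $\rho(x)=(1+|x|^2)^{1/2}$, compute successively for $\ell=k,\dots,1$

$$
\tilde\beta_\ell=\arg\min_b\Big\langle\rho\Big[\kappa\Big\{\Big(y-X_\ell b-\sum_{m>\ell}X_m\tilde\beta_m\Big)^B\Big\}\Big]\Big\rangle .
$$

Set $e=y-X\tilde\beta$.

*Step 2.* For each $\ell$, let $F_A$ be the mean of $f(e^B)$ over the draws for $A$, and compute

$$
\hat G=\operatorname{av}_AF_AF_A^T+K^{-1}I,\qquad \hat D=\langle\partial f(e^B)\rangle,
$$

$$
\hat S_A=\hat D^T\hat G^{-1}F_A,\qquad \hat{\mathcal I}=\hat D^T\hat G^{-1}\hat D.
$$

*Step 3.* Using a generalized inverse if necessary, set

$$
\hat V_\ell=H_{\ell n}(\hat{\mathcal I})^{-1},\qquad \hat\beta_\ell=\tilde\beta_\ell+\hat V_\ell\operatorname{av}_AZ_A^T\hat S_A. \tag{7}
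$$

Step 1 consists of convex problems of fixed dimension. Steps 2 and 3 take $O(n^{k+\epsilon_0})$ operations, up to logarithmic factors. No latent variable is estimated.

**Theorem 4.** *Assume Condition 1.*

*(a) We have $\mathsf N^{1/2}(\hat\beta-\beta)=L_n+o_p(1)$, where $E(L_n)=0$ and $\operatorname{var}(L_n)\le V+o(1)$.*

*(b) For every $\ell$ such that $\Sigma_\ell$ is nonsingular,*

$$
N_\ell^{1/2}(\hat\beta_\ell-\beta_\ell)=V_\ell\Delta_\ell+o_p(1)\to_d\mathrm N(0,V_\ell),\qquad \hat V_\ell\to_pV_\ell .
$$

*The convergence is joint over these orders, with independent limits.*

*(c) If all $\Sigma_\ell$ are nonsingular, $\hat\beta$ attains equality in (6).*

Part (a) holds for every law satisfying (A1), including discrete laws and laws without a mean. For example, $\Sigma_\ell=0$ gives $\hat\beta_\ell-\beta_\ell=o_p(n^{-\ell/2})$. The estimator $\hat\beta_\ell$ is also unchanged when arbitrary effects of order below $\ell$ are added to $y$. For pairs, inference on $\beta_2$ therefore remains valid under additional sender and receiver fixed effects.

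### 4.2 Comparison with generalized least squares

We compare $\hat\beta$ with the generalized least squares estimator that uses the true $\Omega$. This is the target of the feasible procedure, and the best linear unbiased estimator.

**Theorem 5.** *Assume Condition 1, finite error variance, and nonsingular $\Gamma_1,\dots,\Gamma_k$. Then $\operatorname{var}(\mathsf N^{1/2}\hat\beta_{GLS})$ converges to the block diagonal matrix with blocks $V_\ell(\Gamma_\ell)\ge V_\ell$. Equality holds for all orders and all designs if and only if the error array is jointly Gaussian.*

Gaussian noise given the latent variables is therefore not enough to make least squares efficient.

### 4.3 A permutation test

Let $\ell$ be the highest order at which there are covariates, and consider the hypothesis $\beta_\ell=\beta_\ell^0$. Carry out Step 2 with $e=y-X_\ell\beta_\ell^0$, and form $\hat V_\ell$. For a permutation $\pi$ of the actors, put

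$$
\hat\Delta(\pi)=N_\ell^{1/2}\operatorname{av}_AZ_A^T\hat S_{\pi A},\qquad Q(\pi)=\hat\Delta(\pi)^T\hat V_\ell\hat\Delta(\pi).
$$

Reject if the fraction of permutations with $Q(\pi)\ge Q(\mathrm{id})$ is at most $a\in(0,1)$. This is the scheme of Mantel (1967), applied to estimated scores.

**Theorem 6.** *The test has level at most $a$ for every $n\ge2k$ and every jointly exchangeable law of the observed errors. Under Condition 1 with $\Sigma_\ell$ nonsingular, its power at $\beta_\ell^0+N_\ell^{-1/2}h$ converges to that of the level-$a$ chi-squared test with $p_\ell$ degrees of freedom and noncentrality $h^TV_\ell^{-1}h$.*

When all the informations are finite, this is the local power of the score test that knows $P$. Guo et al. (2026) give finite-sample tests that also allow nuisance covariates of the highest order, which ours does not. Their power results are detection rates under additive random effects.

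## 5 Efficiency in the bilinear model

Marrs et al. (2023) simulate from the model of Hoff (2005),

$$
\xi_{ij}=a_i+b_j+z_i^Tz_j+\gamma_{(ij)}+\varepsilon_{ij},
$$

with normal components, $\operatorname{var}(a_i,b_i)=\Sigma_{ab}$ and $z_i\sim\mathrm N(0,\sigma_z^2I_2)$. Proposition 2(b) and (c) give

$$
\Sigma_1=\Gamma_1=\Sigma_{ab},\qquad \Sigma_2=\sigma_\varepsilon^2I+\sigma_\gamma^211^T,\qquad \Gamma_2=\Sigma_2+2\sigma_z^411^T .
$$

For symmetric covariates of order two, the limiting variance of generalized least squares exceeds that of $\hat\beta$ by the factor

$$
1+\frac{4\sigma_z^4}{\sigma_\varepsilon^2+2\sigma_\gamma^2}.
$$

Their design has $\sigma_\varepsilon^2=3/4$ and $\sigma_\gamma^2=\sigma_z^2\approx0.458$, so the factor is about $1.50$ for their two symmetric covariates. It is unbounded as $\sigma_z$ grows. Asymptotically, $\hat\beta$ removes the whole cost of the bilinear term without being told its form.

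## 6 Discussion

If some $\Sigma_\ell$ is singular, knowledge of $P$ may allow an improvement on $V$. For instance, independent errors with $k=2$ have $\Sigma_1=0$. Least squares can then use the actor-level variation in $X_2$, which $\hat\beta_2$ discards. By Theorem 3(b), such gains vanish under arbitrarily small Gaussian perturbations. The next result shows that no estimator collects all of them.

**Proposition 7.** *Let $y_{ij}=\alpha+s_i\beta+\xi_{ij}$ be scalar, with $|s_i|\le1$, $\sum_is_i=0$ and $n^{-1}\sum_is_i^2\to c>0$. For every $\epsilon>0$ there is a family of laws satisfying (A1), each a bounded function of $(U_i,U_j)$ plus independent standard normal noise, with these properties.*

*(a) For each law in the family, an estimator that uses the law has error $O_p(n^{-1})$, uniformly over $|\beta|\le1$.*

*(b) With $r_n=n^{-1/2-\epsilon}$, every estimator $\check\beta$ satisfies, for some law in the family,*

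$$
\limsup_{n\to\infty}\max_{\beta\in\{0,2r_n\}}\operatorname{pr}_\beta(|\check\beta-\beta|\ge r_n)\ge1/2 .
$$

Our limits are pointwise in $P$, and we give no rate for the approach to the bound. The list of test functions was chosen for generality. Its finite-sample performance has not been studied, and a practical version would need a data-driven choice of functions. An infinite exchangeable array that is not dissociated is a mixture of dissociated arrays, so the results apply conditionally on the mixing variable.

# Supplementary material

## S1 Proof of inequality (4)

Let $\mu(A,A')$ be the set of pairs of positions $(u,v)$ with $a_u=a'_v$. By exchangeability, $E(\zeta_A\zeta_{A'})$ depends only on this partial matching, and its absolute value is at most $E\zeta_A^2$. Inclusion–exclusion gives

$$
E(\zeta_A\zeta_{A'})=\sum_\mu b_\mu1\{\mu\subseteq\mu(A,A')\},\qquad |b_\mu|\le2^\ell E\zeta_A^2,
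$$

where $\mu$ ranges over partial matchings.

Consider $\sum z_Az_{A'}1\{\mu\subseteq\mu(A,A')\}$, summed over ordered tuples. If $\mu$ leaves a position of $A$ unmatched, summing over that position gives zero. Otherwise $A'$ is a fixed reordering of $A$, and the sum is at most $\sum z_A^2$ in absolute value. The number of matchings depends only on $\ell$, so (4) follows. ∎

## S2 Proof of Proposition 2

### S2.1 Lemmas in support of Proposition 2

Let $\mathcal S$ be either $\mathcal T$ or $\mathcal T_\ell$, and let $\mathcal F$ be the $\sigma$-field it generates. An algebra of bounded functions containing the constants is dense in $L^2$ of the $\sigma$-field it generates. For a finite set $F$ of actors, call a function of $\xi$ *$F$-invariant* if it is almost surely unchanged by every finite permutation that fixes each actor in $F$.

**Lemma S1.** *An $F$-invariant $g\in L^2(\mathcal F)$ is $\mathcal U_F$-measurable. For any finite $F'$ disjoint from $F$, it is an $L^2$ limit of members of $\mathcal S$ that involve no actor in $F'$.*

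*Proof.* Choose $\varphi\in\mathcal S$ with $\|g-\varphi\|_2<\epsilon$. Form $m$ copies of $\varphi$ by moving its actors outside $F$ to $m$ disjoint sets that avoid $F\cup F'$. By invariance, each copy is within $\epsilon$ of $g$, and hence so is their average. The copies are conditionally independent and identically distributed given $\mathcal U_F$, so their average converges to $E(\varphi\mid\mathcal U_F)$. Both claims follow. ∎

The next lemma is a form of the conditional independence that underlies the Aldous–Hoover theorem. We need it for contrasts as well as for the full array. The proof uses the repeated Cauchy–Schwarz argument of Gowers (2007).

Let $\mathcal F_A^0$ be generated by the members of $\mathcal S$ that each omit at least one actor of $A$. Then $\mathcal F^0_A\subseteq\mathcal L_A$.

**Lemma S2.** *For every $g\in L^1(\mathcal F)$, $E(g\mid\mathcal L_A)=E(g\mid\mathcal F_A^0)$.*

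*Proof.* By density, it suffices to show that $E(g\mid\mathcal L_A)=0$ for $g=\varphi-E(\varphi\mid\mathcal F^0_A)$ with $\varphi\in\mathcal S$. Let $F$ consist of $A$ and the actors of $\varphi$. Then $g$ is bounded and $F$-invariant, and hence $\mathcal U_F$-measurable. It is therefore enough to show that $E(g\prod_{a\in A}h_a)=0$ whenever $|h_a|\le1$ and $h_a$ is $\mathcal U_{F\setminus\{a\}}$-measurable.

Take $a\in A$ and condition on the latent variables that do not involve $a$. The Cauchy–Schwarz inequality removes $h_a$. It bounds the squared expectation by the expectation of the remaining product times a copy of that product in which $a$ is replaced by a new actor $a'$. The copies of $h_b$ still omit $b$, so the step can be repeated for each actor in $A$. The result is

$$
\Big|E\Big(g\prod_{a\in A}h_a\Big)\Big|^{2^{|A|}}\le E\prod_{C\subseteq A}g^C,
$$

where $g^C$ is $g$ with each $a\in C$ replaced by $a'$.

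For nonempty $C$, Lemma S1 shows that $g^C$ is a limit of members of $\mathcal S$ that omit the actors in $C$. It is thus $\mathcal F_A^0$-measurable. Since $E(g\mid\mathcal F^0_A)=0$, the right-hand side is zero. ∎

### S2.2 Proof of part (a)

Let $J$ and $O$ be disjoint $k$-tuples. For a set $C$ of positions, let $J_C$ agree with $J$ on $C$ and with $O$ elsewhere. Define

$$
\tilde\xi_J=\sum_{\substack{C'\subseteq\{1,\dots,k\}\\ |C'|\ge\ell}}\ \sum_{C\subseteq C'}(-1)^{|C'\setminus C|}\xi_{J_C}. \tag{S1}
$$

Each inner sum is a mixed difference in at least $\ell$ positions, so $\tilde\xi_J$ is a contrast of order $\ell$. Summing over all $C'$ would give $\xi_J$. Hence $\xi_J-\tilde\xi_J$ is a combination of entries with fewer than $\ell$ actors outside $O$. If $O$ avoids $A$, this difference is $\mathcal L_A$-measurable and has zero derivative $\partial_A$.

In particular, $\kappa=(\tilde\xi_{J_\nu})_\nu$ has $\partial_A\kappa=I$. For $A=(1,\dots,\ell)$, we may choose the $J_\nu$ within $\{1,\dots,k\}$ and take $O=(k+1,\dots,2k)$. For small rational $\epsilon>0$, the coordinatewise function $\sin(\epsilon\kappa)$ has invertible mean derivative. So $\mathcal T_\ell^{d_\ell}$ contains admissible functions.

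Let $\psi^\dagger$ have least norm in the closure of those functions, and put $\Sigma^\dagger=E(\psi^\dagger\psi^{\dagger T})$. Take $\varphi\in\mathcal T_\ell$ and an admissible $\psi\in\mathcal T_\ell^{d_\ell}$. The function $\varphi-E(\partial_A\varphi)\psi$ has zero mean derivative, so it is orthogonal to each coordinate of $\psi^\dagger$. Letting $\psi\to\psi^\dagger$ shows that

$$
g_\varphi=\varphi\,\psi^{\dagger T}-(\partial_A\varphi)\Sigma^\dagger
$$

has mean zero.

Let $\chi$ be a product of members of $\mathcal T_\ell$ that each omit an actor of $A$. Then $\partial_A\chi=0$, so $E(\chi g_\varphi)=E(g_{\chi\varphi})=0$. Lemma S2 with $\mathcal S=\mathcal T_\ell$ now gives $E(g_\varphi\mid\mathcal L_A)=0$.

To extend this to $\mathcal T$, write

$$
e^{\mathrm i\omega\cdot\xi}=e^{\mathrm i\omega\cdot\tilde\xi}\,e^{\mathrm i\omega\cdot(\xi-\tilde\xi)},
$$

with $O$ chosen to avoid $A$ and the actors of $\omega$. The real and imaginary parts of the first factor lie in $\mathcal T_\ell$. The second factor is $\mathcal L_A$-measurable and has zero derivative. Thus $E(g_\varphi\mid\mathcal L_A)=0$ for all $\varphi\in\mathcal T$.

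It follows that $E(\psi\psi^{\dagger T})=\Sigma^\dagger$ for every $\psi\in\mathcal C_A$. Therefore $\psi^\dagger=\psi_A^*$, identity (5) holds, and

$$
E(\psi\psi^T)=\Sigma_\ell+E\{(\psi-\psi_A^*)(\psi-\psi_A^*)^T\}\qquad(\psi\in\mathcal C_A). \tag{S2}
$$

By uniqueness, $\psi^*_A$ is $A$-invariant, so Lemma S1 makes it $\mathcal U_A$-measurable. ∎

We record two further facts. By uniqueness, reordering $A$ permutes the coordinates of $\psi^*_A$ as it permutes those of an effect, so $Z_A^TS_A$ depends only on the set $A$. Also, the averaging in Lemma S1 preserves admissibility, so $E(\psi\mid\mathcal U_A)\in\mathcal C_A$ for admissible $\psi$.

### S2.3 Proof of part (b)

Let $\mu$ be the conditional law of $\eta$ under either conditioning, and suppose that $\Sigma_\ell$ is nonsingular. Apply (5) to $e^{\mathrm i\omega^T\eta}$ times a test function of $\xi^-$. Almost surely,

$$
\int\mathrm i\omega\, e^{\mathrm i\omega^Tv}\,d\mu(v)=\int S_A\,e^{\mathrm i\omega^Tv}\,d\mu(v)
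$$

for all rational $\omega$, and by continuity for all $\omega$. Hence $\nabla\mu=-S_A\mu$ in the sense of distributions.

A finite measure whose gradient is a finite measure has a density. So $\mu$ has a density $p$ with weak gradient $-S_Ap$. Applying the chain rule to $(p+\epsilon)^{1/2}$ and letting $\epsilon\downarrow0$ shows that $p^{1/2}$ has weak gradient $-S_Ap^{1/2}/2\in L^2$. The expected information is $E(S_AS_A^T)=\Sigma_\ell^{-1}$.

Conversely, suppose the expected information is finite, with score $S'$. Integration by parts gives $E(\psi S'^T)=I$ for every admissible $\psi$, and hence for $\psi^*_A$. So $\Sigma_\ell$ is nonsingular. ∎

### S2.4 Proof of part (c)

Let $\psi$ be admissible for $\xi+\xi'$, with mean zero. Then $E(\psi\mid\xi)$ and $E(\psi\mid\xi')$ are admissible test functions for the two summands. They are projections of $\psi$ on orthogonal subspaces, which gives the first inequality.

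Now assume finite variance. Each conditional expectation in (2) is an $L^2$ limit of averages of entries in which the actors outside $C$ are replaced by new ones. Only the term $C=A$ has nonzero derivative. Thus $u_A$ is an $L^2$ limit of rational linear functions $\lambda_m$ with $\partial_A\lambda_m=I$. Approximating $\lambda_m$ by $\sin(\epsilon\lambda_m)/\epsilon$ and normalizing shows that $u_A\in\mathcal C_A$. By (S2),

$$
\Gamma_\ell-\Sigma_\ell=E\{(u_A-\psi^*_A)(u_A-\psi_A^*)^T\}. \tag{S3}
$$

If $\xi$ is Gaussian, the $u_A$ are jointly Gaussian and hence independent. Gaussian integration by parts gives $E(\psi u_A^T)=\Gamma_\ell$ for admissible $\psi$. So $E(\psi\psi^T)\ge\Gamma_\ell$, and $\Sigma_\ell=\Gamma_\ell$. ∎

## S3 Proof of Theorem 3

### S3.1 Outline and a supporting lemma

We shift the infinite array, bound its likelihood ratio below by a product, and show that the product carries almost all the mass. Inequality (4) then transfers the expansion to the observed array. Write $\mathcal U_{<\ell}=\sigma(U_B:|B|<\ell)$, which is contained in $\mathcal L_A$ when $|A|=\ell$.

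**Lemma S3.** *(a) Let $g_A$ be the relabelled copies of an integrable $\mathcal U_{\{1,\dots,\ell\}}$-measurable variable. If $w_A$ is nonrandom and $\operatorname{av}_Aw_A^2=O(1)$, then $\operatorname{av}_Aw_A(g_A-Eg_A)\to_p0$.*

*(b) For orders with nonsingular $\Sigma_\ell$, let $c_A$ be nonrandom effects with $\operatorname{av}_A|c_A|^4=O(1)$ and $\operatorname{av}_Ac_A^T\Sigma_\ell^{-1}c_A\to\sigma_\ell^2$. Then the sums $N_\ell^{-1/2}\sum_{|A|=\ell}c_A^TS_A$ converge jointly to independent $\mathrm N(0,\sigma_\ell^2)$ variables.*

*Proof.* For bounded $g_A$, the variance in (a) is $O(n^{-1})$, because each tuple meets a fraction $O(n^{-1})$ of the others. Truncation gives the general case.

In (b), the terms are independent with mean zero given $\mathcal U_{<\ell}$, by Proposition 2(a). The conditional variance converges to $\sigma_\ell^2$ by (a). The expected Lindeberg sum tends to zero, since $\max_A|c_A|=O(N_\ell^{1/4})$ and $S_A\in L^2$. So the conditional characteristic function converges in probability to the normal one. The sums of lower order are $\mathcal U_{<\ell}$-measurable, which gives independence in the limit. ∎

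### S3.2 A product bound

Let $\tau_A^t$ add $T_At$ to the infinite array. With $p$ the conditional density of $\eta$ given $\xi^-$, the absolutely continuous part of $\tau_A^tP$ has density $L_A^t=p(\eta-t)/p(\eta)$ with respect to $P$.

By Section S2.3, translation of $p^{1/2}$ is differentiable in $L^2$, and its difference quotients are bounded by $\|\nabla p^{1/2}\|_2$. Dominated convergence gives

$$
E\{(L_A^t)^{1/2}-1-\tfrac12t^TS_A\}^2=o(|t|^2),\qquad 1-EL_A^t=o(|t|^2). \tag{S4}
$$

We have $E(L_A^t\mid\xi^-)\le1$. For $\mathcal S=\mathcal T$ we also have $\mathcal F^0_A\subseteq\sigma(\xi^-)$, so Lemma S2 yields

$$
E(L^t_A\mid\mathcal U_{<\ell})\le1. \tag{S5}
$$

The density $L_A^t$ is $A$-invariant. By Lemma S1 applied to its square root, it is $\mathcal U_A$-measurable. It also has a version that involves no actor in $\{1,\dots,n\}\setminus A$. This version is unchanged by the shift of any $A'\subseteq\{1,\dots,n\}$ with $A'\not\subseteq A$.

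Let $\tau$ be the composition of shifts $\tau_A^{t_A}$ over subsets of $\{1,\dots,n\}$, applied in order of increasing size. If a measure $\mu$ satisfies $\mu\ge\Lambda P$, and $\Lambda$ is unchanged by $\tau_A^t$, then

$$
\tau^t_A\mu\ge\Lambda\,\tau_A^tP\ge\Lambda L_A^tP.
$$

By induction,

$$
\tau P\ge\Lambda_nP,\qquad \Lambda_n=\prod_AL_A^{t_A}. \tag{S6}
$$

### S3.3 Proof of part (a)

The local alternative corresponds to the shifts

$$
t_A=N_\ell^{-1/2}Z_Ah_\ell+\sum_{m>\ell}N_m^{-1/2}Z_{m,A}h_m\qquad(|A|=\ell).
$$

The second term has total squared norm $O(n^{-1})$, and $\max_A|t_A|\to0$. Put $\sigma_\ell^2=h_\ell^TV_\ell^{-1}h_\ell$.

We follow the square-root expansion in van der Vaart (1998, Theorem 7.2), conditionally at each order. Write

$$
W_A=2\{(L_A^{t_A})^{1/2}-1\}=t_A^TS_A+r_A.
$$

By (S4), $\sum Er_A^2\to0$, where sums are over $|A|=\ell$. By Lemma S3(a), both $\sum W_A^2$ and $\sum E(W_A^2\mid\mathcal U_{<\ell})$ converge in probability to $\sigma_\ell^2$. The Lindeberg bound also gives $\max_A|W_A|\to_p0$.

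The $r_A$ are conditionally independent and the $S_A$ have conditional mean zero. Hence

$$
\sum W_A=\sum t_A^TS_A+\sum E(W_A\mid\mathcal U_{<\ell})+o_p(1).
$$

From $L_A^{t_A}-1=W_A+W_A^2/4$,

$$
E(W_A\mid\mathcal U_{<\ell})=-\tfrac14E(W_A^2\mid\mathcal U_{<\ell})-\{1-E(L_A^{t_A}\mid\mathcal U_{<\ell})\}.
$$

The terms in braces are nonnegative by (S5), and their expectations sum to $o(1)$ by (S4). Expanding $2\log(1+W_A/2)$ and summing over orders gives

$$
\log\Lambda_n=h^T\Delta-\tfrac12h^TV^{-1}h+o_p(1). \tag{S7}
$$

By Lemma S3(b), $\Delta\to_d\mathrm N(0,V^{-1})$. Thus $\Lambda_n$ has a positive limit in distribution, with mean one. Since $E\Lambda_n\le1$, it follows that $E\Lambda_n\to1$ and that $\Lambda_n$ is uniformly integrable. By (S6), $\tau P-\Lambda_nP$ tends to zero in total variation.

Let $\mathcal O_n$ be generated by the errors among the first $n$ actors. The observed likelihood ratio therefore differs from $E(\Lambda_n\mid\mathcal O_n)$ by $o(1)$ in $L^1$.

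The array $S_A-E(S_A\mid\mathcal O_n)$ is exchangeable on these actors, and its entries tend to zero in $L^2$ by martingale convergence. By (4), $\Delta-E(\Delta\mid\mathcal O_n)\to_p0$. So $\Lambda_n$ is within $o_p(1)$ of an $\mathcal O_n$-measurable variable. Truncating that variable and using uniform integrability gives $E|\Lambda_n-E(\Lambda_n\mid\mathcal O_n)|\to0$.

Hence (S7) holds for the observed likelihood ratio, with the observable central sequence $E(\Delta\mid\mathcal O_n)$. The local asymptotic minimax theorem states that such an expansion implies (6) (van der Vaart and Wellner, 1996, Theorem 3.11.5). ∎

If only shifts of order $\ell$ are applied, this proof needs only $\Sigma_\ell$ to be nonsingular. We use this in Section S6.

### S3.4 Proof of part (b)

Proposition 2(c) gives $\Sigma_\ell(P_\delta)\ge\Sigma_\ell(P)+\delta I$.

For the opposite bound, fix $\psi$ admissible under $P$. As $\delta\to0$, its mean derivative and second moment under $P_\delta$ converge to those under $P$. Normalize $\psi$ and apply (S2). Since $\psi$ can be taken arbitrarily close to $\psi_A^*$, for each $\epsilon>0$ we obtain $\Sigma_\ell(P_\delta)\le\Sigma_\ell(P)+\epsilon I$ when $\delta$ is small. The result follows from the monotonicity of (3). ∎

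## S4 Proof of Theorem 4

### S4.1 Notation and supporting lemmas

Fix $\ell$, and write $N=N_\ell$ and $\delta_m=\tilde\beta_m-\beta_m$. Write $o^*(r_n)$ for a quantity that is $O_p(r_nn^{-c})$ for some $c>0$. This order is unaffected by multiplication by a fixed power of $K$.

For a set $C$ of $\ell$ positions, $B_C$ is the corresponding subtuple of $B$. Inside $\langle\cdot\rangle$, $A$ denotes the first $\ell$ actors of $B$. Let $B^*$ be a uniform random $K$-tuple.

**Lemma S4.** *(a) If $|g|\le1$ and $w_B$ is a nonrandom function of $B$ with $Ew_{B^*}^2\le1$, then*

$$
E\{\langle w_Bg(\xi^B)\rangle-E(w_{B^*})E(g)\}^2=O(Kn^{-1/2}),
$$

*uniformly in $g$ and $w$.*

*(b) If $z$ and $z'$ are centred arrays on $\ell$-tuples with bounded mean squares, and $C\ne C'$, then $E(z_{B^*_C}z'_{B^*_{C'}})=O(n^{-1})$.*

*Proof.* Given the draws, terms of $\langle w_B(g-Eg)\rangle$ with disjoint tuples are uncorrelated. Two independent uniform tuples meet with probability at most $K^2/n$. By Cauchy–Schwarz, distinct draws therefore contribute $O(Kn^{-1/2})$ to the second moment. The diagonal terms and the variance of $\langle w_B\rangle$ are $O(n^{-1})$. This proves (a).

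For (b), choose a position in $C'\setminus C$ and condition on the actors at the other positions of $C\cup C'$. By centring, the conditional mean of $z'$ is $O(n^{-1})$ times a sum of at most $\ell$ entries of $z'$. These are the entries in which the chosen position is filled by an actor from $B^*_{C\setminus C'}$. Each has a uniformly distributed index, so Cauchy–Schwarz completes the proof. ∎

**Lemma S5.** *For every $\ell$, $\delta_\ell=O_p(n^{-\ell/2})$.*

*Proof.* We use downward induction on $\ell$. Since $\kappa$ removes effects of lower order, the objective in Step 1 is

$$
\big\langle\rho\{\kappa(\xi^B)-w_B(b-\beta_\ell)-r_B\}\big\rangle,
$$

where

$$
w_B=\sum_C(\partial_C\kappa)Z_{B_C},\qquad r_B=\sum_{m>\ell}\kappa(X_m^B)\delta_m .
$$

The first sum has boundedly many nonzero terms. Both $\rho'$ and $\rho''$ are bounded and Lipschitz. By induction and (B1), $r_B$ changes the gradient and Hessian by $O_p(n^{-(\ell+1)/2})$.

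Without $r_B$, each coordinate of the gradient at $\beta_\ell$ is a finite sum of terms $\langle z_{B_C}g(\xi^B)\rangle$, with $g$ bounded and $z$ an entry of $Z$. Such a term equals $\operatorname{av}_{A'}z_{A'}\zeta_{A'}$, where $\zeta_{A'}$ is $M^{-1}$ times the sum of $g(\xi^B)$ over draws with $B_C=A'$. The number of these draws is a sum of independent indicators with total mean $M$. So $\zeta$ is exchangeable with bounded second moment, and (4) makes the gradient $O_p(n^{-\ell/2})$.

Let $\Theta=E\rho''\{\kappa(\xi)\}$, which is positive definite. By Lemma S4, uniformly over $|b-\beta_\ell|\le n^{-1/4}$, the Hessian is

$$
\sum_CH_{\ell n}\{(\partial_C\kappa)^T\Theta(\partial_C\kappa)\}+o_p(1)\ \ge\ H_{\ell n}(\Theta)+o_p(1).
$$

Convexity gives the claim. ∎

### S4.2 Approximation of the score

Let $\bar f_A$ be the relabelled copies of $E(f\mid\mathcal U_{\{1,\dots,\ell\}})$. Define

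$$
G=E(\bar f_A\bar f_A^T)+K^{-1}I,\qquad D=E(\partial f),\qquad \mathcal I_K=D^TG^{-1}D .
$$

Fix an admissible $\psi\in\mathcal T_\ell^{d_\ell}$. For large $K$ it equals $\Lambda f$, where $\Lambda D=I$ and $\Lambda\Lambda^T$ does not depend on $K$. Hence $\mathcal I_K$ is invertible, and

$$
\psi_A^K=\mathcal I_K^{-1}D^TG^{-1}\bar f_A
$$

belongs to $\mathcal C_A$. By (S2) and the Gauss–Markov inequality,

$$
\Sigma_\ell\le E(\psi_A^K\psi_A^{KT})\le\mathcal I_K^{-1}\le\Lambda G\Lambda^T\le E(\psi\psi^T)+K^{-1}\Lambda\Lambda^T. \tag{S8}
$$

By Proposition 2(a), $\psi$ can be taken arbitrarily close to $\psi_A^*$. Therefore

$$
\mathcal I_K^{-1}\to\Sigma_\ell,\qquad \psi_A^K\to\psi_A^*\ \text{ in }L^2. \tag{S9}
$$

In particular, the eigenvalues of $\mathcal I_K$ are bounded away from zero. Also $\|G^{-1}\|\le K$, and $\|D\|$ and $\|\mathcal I_K\|$ are bounded by powers of $K$.

### S4.3 Expansion of the estimator

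The functions $f$ ignore effects of order below $\ell$. Taylor's theorem gives

$$
f(e^B)=f(\xi^B)-\sum_C\partial_Cf(\xi^B)Z_{B_C}\delta_\ell+R_B,
$$

$$
|R_B|\le K^{O(1)}\Big(|\delta_\ell|^2\sum_C|Z_{B_C}|^2+\sum_{m>\ell}|\delta_m|\,|X_m^B|\Big).
$$

Multiply by an entry $z_A$ of $Z_A$ and average. We treat the three terms in turn.

For the first, let $\zeta_A$ be the mean of $f(\xi^B)$ over the draws for $A$, minus $\bar f_A$. This array is exchangeable. Two draws that meet only in $A$ give conditionally independent terms given $\mathcal U_A$. Hence

$$
E|\zeta_A|^2\le K^{O(1)}(M^{-1}+n^{-1}),
$$

and (4) gives $\operatorname{av}_Az_A\zeta_A=o^*(N^{-1/2})$.

For the second, apply Lemma S4(a) with the entries of $z_AZ_{B_C}$ as weights. Their second moments are bounded by (B1). By Lemma S4(b), only $C=\{1,\dots,\ell\}$ contributes, and the coefficient of $-\delta_\ell$ is $D\operatorname{av}_A(z_AZ_A)+o^*(1)$.

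The third term is $K^{O(1)}O_p(n^{-\ell}+n^{-(\ell+1)/2})$, by Lemma S5 and (B1). Altogether,

$$
\operatorname{av}_Az_AF_A=\operatorname{av}_Az_A\bar f_A-D\operatorname{av}_A(z_AZ_A)\delta_\ell+o^*(N^{-1/2}). \tag{S10}
$$

Both leading terms are $K^{O(1)}O_p(N^{-1/2})$, by (4) and Lemma S5.

Next we treat $\hat G$ and $\hat D$. The Lipschitz bound on $f$ and the bound on $\zeta_A$ give $\operatorname{av}_A|F_A-\bar f_A|=o^*(1)$. Each entry of $\operatorname{av}_A\bar f_A\bar f_A^T$ has variance $O(n^{-1})$. So $\hat G-G=o^*(1)$. The Lipschitz bound on $\partial f$ and Lemma S4(a) give $\hat D-D=o^*(1)$. Consequently,

$$
\hat G^{-1}\hat D-G^{-1}D=o^*(1),\qquad \hat V_\ell-H_{\ell n}(\mathcal I_K)^{-1}=o^*(1). \tag{S11}
$$

Insert (S10) and (S11) in (7). The terms in $\delta_\ell$ cancel, leaving

$$
N^{1/2}(\hat\beta_\ell-\beta_\ell)=L_{\ell n}+o_p(1),\qquad L_{\ell n}=N^{1/2}H_{\ell n}(\mathcal I_K)^{-1}\operatorname{av}_AZ_A^T\mathcal I_K\psi_A^K. \tag{S12}
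$$

### S4.4 Completion of the proof

For (a), centring allows us to replace $\psi^K_A$ in (S12) by

$$
\psi_A^\circ=\sum_{C\subseteq A}(-1)^{|A\setminus C|}E(\psi_A^K\mid\mathcal U_C).
$$

This is an orthogonal projection of $\psi_A^K$. It has mean zero, and its second moment is at most $\mathcal I_K^{-1}$ by (S8). These projections are uncorrelated across distinct sets, of equal or different sizes.

Jensen's inequality over the orderings of each set now gives, for nonrandom vectors $c_A$,

$$
\operatorname{var}(N^{1/2}\operatorname{av}_Ac_A^T\psi_A^\circ)\le\operatorname{av}_Ac_A^T\mathcal I_K^{-1}c_A .
$$

Thus the $L_{\ell n}$ are uncorrelated with mean zero, and $\operatorname{var}(L_{\ell n})\le H_{\ell n}(\mathcal I_K)^{-1}$. By (S9) and (B2), this bound is at most $V_\ell(\Sigma_\ell+\epsilon I)+o(1)$ for each $\epsilon>0$. This proves (a).

For (b), (S9) gives $\mathcal I_K\to\Sigma_\ell^{-1}$ and $\mathcal I_K\psi_A^K\to S_A$ in $L^2$. Apply (4) to the exchangeable array $\mathcal I_K\psi_A^K-S_A$. However slowly its entries converge, we obtain $L_{\ell n}=V_\ell\Delta_\ell+o_p(1)$. Lemma S3(b) and (S11) complete the proof of (b).

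For (c), the minimizers in Step 1 are unique whenever the matrices $\langle w_B^Tw_B\rangle$ are nonsingular. This event depends only on the draws, and its probability tends to one by Lemma S4. On it, $\hat\beta-\beta$ does not depend on $\alpha$ or $\beta$. So the limit in (b) holds under every local alternative, which gives equality in (6). ∎

## S5 Proof of Theorem 5

The matrix $\Omega$ is nonsingular because $\Gamma_k$ is. It commutes with relabelling, so it preserves the constant arrays, to which the columns of $X$ are orthogonal. The variance of the generalized least squares slopes is therefore $(X^T\Omega^{-1}X)^{-1}$, even with $\alpha$ unknown.

Replace the $u_A$ in (2) by independent $\mathrm N(0,\Gamma_\ell)$ effects. This leaves $\Omega$ unchanged, and the new array has $\Sigma_\ell=\Gamma_\ell$. Its log likelihood ratio is exactly normal, with variance

$$
h^T\mathsf N^{-1/2}X^T\Omega^{-1}X\mathsf N^{-1/2}h.
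$$

By Theorem 3(a), this variance converges to $\sum_\ell h_\ell^TV_\ell(\Gamma_\ell)^{-1}h_\ell$. This proves the stated limit. The inequality, and equality in the Gaussian case, follow from Proposition 2(c).

Suppose that $\Gamma_\ell\ne\Sigma_\ell$ for some $\ell$, and put $\Sigma'=(\Gamma_\ell+\Sigma_\ell)/2$. Choose a design for which $H_\ell(W)\ne0$ whenever $W$ is nonzero and positive semidefinite. A typical realization of centred independent normal covariates has this property. Then $H_\ell(\Sigma'^{-1}-\Gamma_\ell^{-1})\neq0$. So $V_\ell\le V_\ell(\Sigma')\le V_\ell(\Gamma_\ell)$, and the last two matrices differ.

Finally, suppose that $\Gamma_\ell=\Sigma_\ell$ for all $\ell$. Then $\psi_A^*=u_A$ by (S3). Apply (5) to $\exp(\mathrm i\omega^T\lambda_m)$, with $\lambda_m$ as in Section S2.4, and let $m\to\infty$. The conditional characteristic function $\chi$ of $u_A$ given $\mathcal L_A$ satisfies

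$$
\nabla\chi(\omega)=-\Gamma_\ell\,\omega\,\chi(\omega)
$$

for rational $\omega$, and hence for all $\omega$. So $u_A$ is Gaussian and independent of $\mathcal L_A$. Every other $u_{A'}$ with $|A'|\le|A|$ is $\mathcal L_A$-measurable. The $u_A$ are therefore independent Gaussian vectors, and $\xi$ is Gaussian by (2). ∎

## S6 Proof of Theorem 6

Under the hypothesis, $e$ and $\xi$ differ by effects of lower order, which Step 2 ignores. The joint law of $(\hat S_A)$ and $\hat V_\ell$ is thus unchanged when the indices of $\hat S$ are permuted. This gives the level.

For the power, first work under the hypothesis, and let $\pi$ and $\pi'$ be independent uniform permutations. The design $Z^\pi_A=Z_{\pi^{-1}A}$ is centred and has the same empirical moments as $Z$. The bounds of Section S4, with all $\delta_m=0$, give

$$
\hat\Delta(\pi)=N_\ell^{1/2}\operatorname{av}_A(Z_A^\pi)^TS_A+o_p(1),\qquad \hat V_\ell\to_pV_\ell .
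$$

Given $\pi$, the array $Z^{\pi'}$ is exchangeable. So (4) gives $\operatorname{av}_A(Z_A^\pi)^T\Sigma_\ell^{-1}Z_A^{\pi'}\to_p0$. Apply Lemma S3(b) conditionally on the permutations, along subsequences on which this convergence is almost sure. Then $Q(\pi)$ and $Q(\pi')$ converge to independent $\chi^2_{p_\ell}$ variables.

By the criterion of Hoeffding (1952), such joint convergence implies that the permutation distribution converges in probability to the common limit law. The critical value therefore converges in probability to the chi-squared quantile.

Under the alternative, the test is computed as if from $\xi+N_\ell^{-1/2}\sum_{|A|=\ell}T_AZ_Ah$. By Section S3.3, the law of this array is contiguous to the null law, with central sequence $\Delta_\ell$. The critical value thus has the same limit. Under the hypothesis $\hat\Delta(\mathrm{id})=\Delta_\ell+o_p(1)$, so Le Cam's third lemma gives $\hat\Delta(\mathrm{id})\to_d\mathrm N(V_\ell^{-1}h,V_\ell^{-1})$ under the alternative. The stated power follows. ∎

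## S7 Proof of Proposition 7

Fix an integer $q>5/\epsilon$. Give each actor an independent class $c_i$, uniform on $\{0,\dots,q\}$. Give each actor also a vector $v_i$ whose $q$ coordinates are independent and uniform on the middle-thirds Cantor set, and put $v_{i0}=0$.

At level $m$, the product of Cantor sets splits into $2^{qm}$ equally likely cells, at mutual distance at least $3^{-m}$ in the maximum norm. For coefficients $|g_{m,C}|\le1$ indexed by levels and cells, define

$$
a(v)=\sum_{m\ge1}3^{-m}g_{m,C_m(v)},\qquad \xi_{ij}=a(v_i)+10c_j+v_{i,c_j}+\varepsilon_{ij},
$$

where $C_m(v)$ is the cell containing $v$ and the $\varepsilon_{ij}$ are independent standard normal. Then $|a|\le1/2$ and $a$ is $3$-Lipschitz. Extend it to a $3$-Lipschitz function on $\mathbb R^q$. The family of laws is indexed by $g$.

*Part (a).* The column means of $y$ recover all classes with probability tending to one: subtract the smallest, divide by $10$ and round. Let $m_{ic}$ be the mean of $y_{ij}-10c$ over $j\neq i$ in class $c$. Then

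$$
m_{ic}=\alpha+s_i\beta+a(v_i)+v_{ic}+\bar\varepsilon_{ic}.
$$

Knowing $a$, form

$$
w_i=m_{i0}-a(m_{i1}-m_{i0},\dots,m_{iq}-m_{i0})=\alpha+s_i\beta+\zeta_i,\qquad |\zeta_i|\le7\max_c|\bar\varepsilon_{ic}| .
$$

Set all $\zeta_i$ to zero on the negligible event that some class has fewer than $n/(2q+2)$ members. The $\zeta_i$ are then exchangeable, with second moment $O(n^{-1})$. By (4), $\sum s_iw_i/\sum s_i^2-\beta=O_p(n^{-1})$, uniformly over $|\beta|\le1$.

*Part (b).* Give the $g_{m,C}$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$, which has finite Fisher information. Let $m$ be the least integer with $2^{qm}\ge n^3$. With probability at least $1-1/n$, the vectors $v_1,\dots,v_n$ lie in distinct cells of level $m$.

Condition on such vectors, on the classes, on the noise, and on the coefficients at all other levels. The data are then a function of the independent variables $s_i\beta+3^{-m}g_{m,C_m(v_i)}$. The squared Hellinger distance between their joint laws at $\beta=0$ and $\beta=2r_n$ is

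$$
O(9^mnr_n^2)=O(n^{10/q-2\epsilon})\to0 .
$$

Hence the prior mean of

$$
\operatorname{pr}_0(|\check\beta|\ge r_n)+\operatorname{pr}_{2r_n}(|\check\beta-2r_n|\ge r_n)
$$

is at least $1-o(1)$. The prior does not depend on $n$. By the reverse Fatou lemma, this sum has upper limit at least one for some $g$, which proves (b). ∎
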